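# A Prior-Free Analysis of Bayesian Stopping Rules for Inference in Belief Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

Simulation algorithms for belief networks estimate an inference probability $\phi$ from Bernoulli trials. A Bayesian algorithm may stop once its estimate is within a factor $1+\epsilon$ of $\phi$ with posterior probability at least $1-\delta$. Dagum and Horvitz bounded the required number of trials $N$ to within a constant factor for beta priors, and gave a prior-dependent bound for bounded densities. We remove all assumptions on the prior and replace the constant factor by an additive constant. For every $\epsilon\le1$ and every $\delta$ below an absolute constant, the supremum of $\mathbf E[\phi N]$ over all priors is $k^*+O(1)$, where $k^*$ is given explicitly by the gamma distribution. Thus no prior costs more, on average, than a bounded number of successes beyond the slowest beta prior. We also determine the worst-case high-probability cost to first order as $\delta\to0$. At confidence $1-\delta$, it is twice the expected cost. We apply the results to logic sampling and likelihood weighting.

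# 1 Introduction

Large belief networks are often solved by simulation, and the user must then decide when to stop. Dagum and Horvitz [Dagum and Horvitz, 1993] proposed to maintain a distribution over the target probability and to stop when that distribution is concentrated. The natural objection is that the running time may depend heavily on the prior. They answered the objection for a restricted class of priors, up to constant factors.

We give an answer for every prior, including discrete, multimodal, and singular ones. The answer has two parts. The expected cost never exceeds that of the slowest beta prior by more than an additive constant (Theorem 5.1). The cost that suffices with high probability can be larger, by a factor that we identify (Theorems 5.3 and 5.4).

# 2 Monte Carlo Methods

A simulation algorithm supplies independent Bernoulli trials with mean $\phi\in(0,1]$. For example, the rejection method of logic sampling [Henrion, 1988] has $\phi=\Pr[x|e]$. Fix $0<\epsilon\le1$ and $0<\delta<1$, and let $h=\ln(1+\epsilon)$. An estimate $\mu$ is *accurate* if $|\ln\mu-\ln\phi|\le h$. We write $N_k$ for the trial at which the $k$th success occurs.

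Define
$$J(y)=y-1-\ln y,\qquad a=\frac{2h}{e^{2h}-1},\qquad b=ae^{2h},\qquad I=J(a)=J(b).$$
The number $I$ is of order $h^2$, and $I\sim\epsilon^2/2$ as $\epsilon\to0$. Let $\Gamma_k$ have the gamma distribution with real shape $k>0$ and unit rate, and put
$$\tau(k)=\mathbf P\big[\Gamma_k\notin[ak,bk]\big].$$

The density of $\ln(\Gamma_k/k)$ is proportional to $e^{-kJ(e^v)}$. Hence $[\ln a,\ln b]$ is its most probable interval of length $2h$, and $\tau$ decreases strictly and continuously from 1 to 0. Chernoff's bound gives $\tau(k)\le2e^{-kI}$.

**Definition 2.1** *The number $k^*=k^*(\epsilon,\delta)$ is the solution of $\tau(k^*)=\delta$.*

# 3 Traditional Convergence Analysis

Most work since 1993 requires accuracy with probability $1-\delta$ at each fixed $\phi$. Dagum, Karp, Luby, and Ross achieved this with an expected number of trials that is optimal up to a constant factor [Dagum et al., 2000]. Mendo and Hernando showed that $1-\tau(k)$ limits the confidence that can be guaranteed from $N_k$, and that the limit is attained under mild conditions [Mendo and Hernando, 2010]. The interval $[ak,bk]$ is theirs. Huber attached exponential waiting times to the trials, which makes the law of the relative error independent of $\phi$ [Huber, 2017]. He later reduced the cost for large $\phi$ [Huber, 2022]. We use his waiting times in Theorem 5.3.

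These guarantees control the posterior failure probability only on average over the data. They do not make it at most $\delta$ for the data actually observed.

# 4 Bayesian Analysis of Convergence

## 4.1 Bayesian Stopping Rules

Let $\phi$ have an arbitrary prior on $(0,1]$. From now on, $\mathbf P$ and $\mathbf E$ average over both the prior and the trials.

**Definition 4.1** *The* Bayesian stopping rule *stops at the first time $N\ge0$ at which some $\mu$ is accurate with posterior probability at least $1-\delta$, and outputs such a $\mu$. We let $K$ denote the number of successes observed by time $N$.*

This is the posterior guarantee in Equation 9 of [Dagum and Horvitz, 1993], except that $\mu$ need not be the sample mean. No algorithm with this guarantee stops earlier, even with randomization, so our lower bounds apply to all such algorithms. Summing over trials gives Wald's identity, $\mathbf E[\phi N]=\mathbf EK$.

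The rule itself is not new. It is the first-crossing procedure of the $d$-posterior approach (see [Salimov et al., 2019] for a normal mean with an exponential prior). Yaacoub, Moustakides, and Mei discuss it for absolute error and bound its stopping time for symmetric beta priors [Yaacoub et al., 2017]. A close variant is used in statistical model checking [Zuliani et al., 2013]. Our contribution is the analysis over all priors.

## 4.2 Issues of Prior Probability

For a beta prior, Theorem 6.1 and Corollary 6.2 of [Dagum and Horvitz, 1993] call for $7\epsilon^{-2}\ln(4/\delta)$ successes, and give $N\le14\epsilon^{-2}\phi^{-1}\ln(4/\delta)$ with probability $1-\delta$. Their Theorem 9.1 treats other priors, but its bound involves the maximum of the prior density and a data-dependent normalizing constant. Neither is bounded over all priors. We know of no earlier sharp bound that holds uniformly over priors.

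Classical invariance theory suggests that a prior flat in $\ln\phi$ should be least favorable [Kiefer, 1957]. That theory concerns average losses, whereas our constraint must hold on every sample path. Theorem 5.4 shows that the suggestion fails for the upper quantiles of $K$. Theorem 5.1 shows that it holds for the mean.

# 5 Prior-Free Analyses of Run Time

Our main result determines the worst-case expected cost.

**Theorem 5.1** *There are absolute constants $\delta_0>0$ and $C$ such that, for all $0<\epsilon\le1$ and $0<\delta\le\delta_0$,*
$$k^*\ \le\ \sup_{\text{priors}}\mathbf E[\phi N]\ \le\ k^*+C.$$
*The lower bound holds for every $\delta$, and is achieved by a beta prior.*

Proof For the upper bound, see the Appendix.

For the lower bound, choose $\alpha_0>0$ with $\lceil k^*\rceil-1+\alpha_0<k^*$, and take the prior $\mathrm{Beta}(\alpha_0,\beta_0)$. After $j$ successes in $n$ trials, the posterior law of $(\beta_0+n-j)\phi$ tends to that of $\Gamma_{j+\alpha_0}$ in total variation as $\beta_0\to\infty$, uniformly in $n$. For each integer $j<k^*$ we have $\tau(j+\alpha_0)>\delta$. Thus, for large $\beta_0$, the rule cannot stop with fewer than $k^*$ successes. □

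The Central Limit Theorem for $\Gamma_k$ now gives the exact leading constant.

**Corollary 5.2** *Fix $\delta\le\delta_0$, and let $z_{\delta/2}$ be the upper $\delta/2$ quantile of the standard normal distribution. As $\epsilon\to0$,*
$$\epsilon^2\sup_{\text{priors}}\mathbf E[\phi N]\to z_{\delta/2}^2.$$
□

We turn to bounds that hold with high probability.

**Theorem 5.3** *For every prior, all $\epsilon,\delta$, and every integer $k\ge1$,*
$$\mathbf P[K>k]\le\mathbf P[N>N_k]\le\tau(k)/\delta .$$
*For $0<\alpha<1$, with probability at least $1-\alpha$,*
$$N\le\frac b\phi\Big\lceil\frac1I\ln\frac3{\alpha\delta}\Big\rceil .$$

Proof Let $T$ be a sum of $N_k$ independent unit exponentials. Given $\phi$, the variable $\phi T$ has the law of $\Gamma_k$, by thinning of a Poisson process [Huber, 2017]. Hence $\sqrt{ab}\,k/T$ is inaccurate with probability $\tau(k)$. The exponentials do not change the posterior. On the event $N>N_k$, this estimate therefore has posterior failure probability greater than $\delta$. Markov's inequality proves the first claim.

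By Jensen's inequality, the moment generating function of $\phi N_k$ is at most that of $\Gamma_k$. Thus $\mathbf P[\phi N_k>bk]\le e^{-kI}$, and $\mathbf P[\phi N>bk]\le3e^{-kI}/\delta$. □

Summing the first bound gives $\mathbf EK\le1+(1+\ln(2/\delta))/I$ for every $\delta$. Such a summation cannot prove Theorem 5.1. It leaves an excess of order $\epsilon^{-2}$, which for fixed $\delta$ is the order of $k^*$ itself. The tail bound does, however, have the right exponent.

**Theorem 5.4** *Fix $\epsilon$ and $\nu>0$. As $\delta\to0$, the least $k$ such that $\mathbf P[K>k]\le\delta^\nu$ for every prior is $(1+\nu+o(1))k^*$.*

Proof Lemma A.1 gives $k^*\sim I^{-1}\ln(1/\delta)$, so the upper bound follows from Theorem 5.3.

For the lower bound, fix $I'>I$ and $0<\nu'<1+\nu$. The Bernoulli divergence satisfies $\mathrm{KL}(q\|qy)/q\to J(y)$ as $q\to0$. We can therefore fix $q_-<q<q_+$ with $\mathrm{KL}(q\|q_\pm)=qI'$ and $q_+/q_->e^{2h}$. Give $q$ prior mass $2\delta^\nu$, and split the rest equally between $q_-$ and $q_+$. Let $n=\lfloor\nu'\ln(1/\delta)/(qI')\rfloor$.

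Condition on $\phi=q$. By the strong law, with probability tending to 1, the first $n$ trials contain $qn+o(n)$ successes, and both log-likelihood ratios of $q_\pm$ to $q$ equal $-iqI'+o(n)$ at all times $i\le n$. At these times, each of $q_\pm$ has posterior mass at least $\delta^{\max(\nu'-\nu,0)+o(1)}>\delta$. No estimate is accurate for both, so $N>n$.

Thus $K\ge(\nu'-o(1))\ln(1/\delta)/I'$ with probability greater than $\delta^\nu$. Let $I'\downarrow I$ and $\nu'\uparrow1+\nu$. □

Take $\alpha=\delta$ and $\nu=1$, and let $\delta\to0$ and then $\epsilon\to0$. The constant 14 of Dagum and Horvitz becomes 4, for every prior, and no smaller constant works for every prior.

# 6 Simulation Performance Analyses

Let $N'$ count simulations of the network, including rejected ones. We allow any prior on the law of one simulation under which $\Pr[x,e]>0$.

## 6.1 Analysis of Logic Sampling

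Apply the rule to the Bernoulli outcomes of the accepted samples. Each simulation is a success with probability $\Pr[x,e]$, so Wald's identity gives the following.

**Corollary 6.1** *For $\delta\le\delta_0$, the rejection method satisfies $\mathbf E\big[\Pr[x,e]\,N'\big]\le k^*+C$.* □

## 6.2 Analysis of Likelihood Weighting

Suppose that the weights of likelihood weighting [Shachter and Peot, 1990] are at most a constant $\bar\omega$. Apply the rule to the posterior of $\Pr[x|e]$ given all instantiations and weights.

**Corollary 6.2** *With probability at least $1-\alpha$,*
$$N'\le\frac{b\,\bar\omega}{\Pr[x,e]}\Big\lceil\frac1I\ln\frac3{\alpha\delta}\Big\rceil.$$

Proof For the analysis only, accept each simulation with probability equal to its weight divided by $\bar\omega$. This does not change the posterior. The accepted samples give Bernoulli trials of mean $\Pr[x|e]$, and each simulation is a success with probability $\Pr[x,e]/\bar\omega$. The proof of Theorem 5.3 applies, because Markov's inequality holds equally for the posterior given the richer data. □

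# 7 Summary and Conclusions

We determined the worst-case expected cost of a posterior $(\epsilon,\delta)$ guarantee, over all priors, to within an additive constant number of successes. We also determined its worst-case upper quantiles to first order. Both results average over the prior, and the construction in Theorem 5.4 shows that the expected cost at a fixed, improbable $\phi$ can be any multiple of $k^*$. We have not computed $\delta_0$ or $C$, and we do not know whether Theorem 5.1 holds for all $\delta$.

# Appendix

We prove the upper bound of Theorem 5.1. Consider data that lead to a given estimate. The rule stops late at those data, relative to $k^*$, by roughly the logarithm of a ratio of two densities. Concavity of the logarithm yields a saving, and a small prior-dependent shift of the estimate yields another. A Fourier argument shows that the two savings together exceed the error terms.

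Below, $c$ and $C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide absolute constants. We put $L=k^*I$ and assume that $L$ exceeds a large absolute constant. By the first assertion of Lemma A.1, this follows from $\delta\le\delta_0$.

## Part I: Approximation by Gamma Kernels

Let $\theta=(\ln\phi)/h$, with prior law $\Pi$. Put $y(u)=\sqrt{ab}\,e^{hu}$ and $Q(u)=J(y(u))/I$. The function $Q$ is convex, $Q(\pm1)=1$, and $Q$ vanishes at $u_0=h^{-1}\ln(\sinh h/h)\in[0,1/8]$. Let $f_t$ be the probability density proportional to $e^{-tQ}$, and define
$$\delta_t=\int_{|u|>1}f_t=\tau(t/I),\qquad p_t=\frac{f_t\,\mathbf 1\{|u|>1\}}{\delta_t},\qquad\rho(s)=\ln\frac{\delta}{\delta_{L+s}} .$$
Note that $\delta_L=\delta$. For a small absolute constant $c_0\le1$, define two probability densities,
$$w_0(u)=\tfrac12c_0\sqrt L\,e^{-c_0\sqrt L|u-u_0|},\qquad w_1(u)=\tfrac14c_0L\big(e^{-c_0L|u-1|}+e^{-c_0L|u+1|}\big).$$
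We write $B_t$ for a factor of the form $e^{Ct/L}$.

**Lemma A.1** *For $t\ge1$, $\delta_t\asymp t^{-1/2}e^{-t}$ and $f_t/\delta_t\asymp te^{-t(Q-1)}$. On $[-2,\infty)$, $\rho'=1+O(1/L)$ and $\rho''=O(L^{-2})$.*

*Let $t\ge L-2$ and $|d|\le1/L$. Let $(\kappa,w)$ be either $(f_t(u-d),w_0(u))$ for real $u$, or $(f_t(u-d)/\delta_t,w_1(u))$ for $|u|\ge1$. Then, for $0\le i,j\le2$,*
$$|\partial_u^i\partial_t^j\kappa|\lesssim B_tL^{i-j}w,\qquad(\partial_t\kappa)^2/\kappa\lesssim B_tL^{-2}w.$$
*In the first case, also $tQ'(u-d)^2\kappa\lesssim B_tw$.*

Proof We have $Q'=h(y-1)/I$ and $Q''=h^2y/I\asymp e^{hu}$. Hence $Q\asymp(u-u_0)^2$ on $[-2,2]$, and $|Q'(\pm1)|\asymp1$. Since $(y-1)^2\lesssim J+J^2$, we also have $|Q'|+Q''\lesssim1+Q$. Convexity gives
$$\int e^{-tQ}\asymp t^{-1/2},\qquad\int_{|u|>1}e^{-t(Q-1)}\asymp t^{-1}.$$
In the same way, $tQ$ has bounded second moment under $f_t$, and $t(Q-1)$ has bounded second moment under $p_t$. The derivative $\rho'$ is the difference of the means of $Q$ under $p_t$ and $f_t$, and $-\rho''$ is the difference of the variances. This proves the first paragraph.

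Let $Y=tQ(u-d)$ in the first case and $Y=t(Q(u-d)-1)$ in the second. Differentiating $\ln\kappa$ gives $|\partial_u^i\partial_t^j\kappa|\lesssim t^{i-j}(1+|Y|)^4\kappa$. In the first case, also $tQ'^2\lesssim(1+Y)^2$. By convexity, the two cases satisfy, respectively,
$$Y\ge c\sqrt L|u-u_0|-C,\qquad Y\ge cL(|u|-1)-Ct/L.$$
Any fixed power of $1+|Y|$ times $e^{-Y}$ is $O(B_te^{-Y/2})$. The bounds follow if $c_0$ is small. □

For an integer $k$ with $t=kI\ge L-2$, define $Z_k$ by $y(-Z_k)=(N_k-\xi)/k$, where $\xi$ is an independent uniform variable on $(0,1)$. The posterior given $Z_k$ is the posterior at time $N_k$. Write the conditional density of $Z_k$ at $z$, given $\theta$, as $\varrho\,f_t(\theta-z)$, and let $m=y(-z)$.

**Lemma A.2**

*(i) If $m\ge2$, then $|\varrho-1|\lesssim(1+tQ'(\theta-z)^2)/m$.*

*(ii) If $|\theta-z|\ge1/2$, then $\varrho\le e^{-cL/m}$.*

Proof Put $n=\lceil km\rceil$ and $j=n-k$. If $j<0$, then $\varrho=0$. Otherwise let
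$$y=\phi m=y(\theta-z),\quad y'=\phi n/k,\quad\Delta=k(1-y'),\quad\chi=k(1-y)^2\asymp tQ'(\theta-z)^2.$$
Express the negative binomial probability through the Poisson probabilities $\mathrm{Po}(i;\lambda)=e^{-\lambda}\lambda^i/i!$. This gives
$$\varrho=\frac{km}{n}\;e^{-k(J(y')-J(y))}\;\frac{\mathrm{Po}(j;j+\Delta)}{\mathrm{Po}(n;n)}.$$
Since $|y'-y|\le1/k$ and $0\le\ln(y'/y)\le1/(km)$, the first two factors have product $\exp(O((1+|y-1|)/m))$. The sequence $\mathrm{Po}(i;i)$ decreases and $\sqrt i\,\mathrm{Po}(i;i)$ increases. So, for $j\ge1$, the third factor is $e^{-jJ(1+\Delta/j)}$ times a number in $[1,\sqrt{n/j}]$.

Suppose $m\ge2$. Then $|\Delta/j|\le1$, $j\asymp km$, and $n/j=1+O(1/m)$. The inequality $J(1+v)\ge v^2/4$ for $|v|\le1$ gives
$$\varrho\le e^{(C-c\chi)/m}.$$
If $\Delta/j\ge-1/2$, the inequality $J(1+v)\le v^2$ gives $\varrho\ge e^{-C(1+\chi)/m}$. Otherwise $(1+\chi)/m\gtrsim\Delta^2/j\gtrsim1$, and $\varrho\ge0$ suffices. This proves (i). Under the hypothesis of (ii), $|y-1|\gtrsim h$ and $\chi\gtrsim L$, so it also proves (ii) for $m\ge2$.

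For (ii) with $m<2$, we have $m>1/2$, $j\le k$, and $|\Delta|\gtrsim kh\gtrsim\sqrt{kL}$. The first two factors are bounded. Since $J(1+v)\gtrsim\min(v^2,|v|)$, the third is at most
$$C\sqrt{k/\max(j,1)}\,\exp\big(-c\min(Lk/j,\sqrt{kL})\big).$$
This bound also holds for $j=0$. It is $O(e^{-cL})$ because $k\gtrsim L$. □

## Part II: The Cost at a Single Estimate

Let $s_k=kI-L$ and $r=\rho'(0)$. For a small absolute constant $c_1\le1/4$, define
$$\Psi(P,G)=\frac{P-G}r-c_1\frac{(P-G)^2}{P+G}.$$
Differentiation shows that $\partial_P\Psi\ge1/r-c_1\ge1/2$.

**Lemma A.3** *Suppose that nonnegative numbers with $P+G>0$ satisfy, whenever $s_k\ge-2$,*
$$|G_k-G|\le(|s_k|R_0+\eta)e^{s_k/4},\qquad P_k\le P+|s_k|R_1e^{s_k/4}.$$
*Put $X=R_0^2/(R_0+G)+R_1^2/(R_1+P)$, with $0/0=0$. Then*
$$S:=I\sum_{s_k\ge-2}G_k\Big(\mathbf 1\{P_ke^{-\rho(s_k)}>G_k\}-\mathbf 1\{s_k<0\}\Big)\le\Psi(P,G)+C\big(X+\eta+I(P+G)\big).$$

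Proof By homogeneity, assume $P+G=1$. With $R=R_0+R_1$, we have $R^2/(1+R)\le X$. Terms with $s_k<0$ are nonpositive. For $s_k\ge0$ we have $\rho(s_k)\ge0.9s_k$, so the term is at most $P_ke^{-\rho(s_k)}\lesssim(1+R)e^{-s_k/2}$. Thus $S\lesssim1+X$. We may therefore assume that $X+\eta+I$ is below a small absolute constant. Then $R^2\lesssim X$.

*Case 1: $|P-G|\ge1/10$.* Take any sequence of instances in which $X+\eta+I\to0$, $L\to\infty$, and $(P,G)$ converges. Regard $S$ as the integral of a step function bounded above by $Ce^{-s/2}$. The reverse Fatou lemma gives, in terms of the limiting $(P,G)$,
$$\limsup S\le\int_{-2}^\infty G\big(\mathbf 1\{Pe^{-s}\ge G\}-\mathbf 1\{s<0\}\big)ds=G\max\{\ln(P/G),-2\}.$$
The right side, read as 0 when $G=0$, is continuous and strictly less than $P-G$ on the compact set under consideration. Hence $S\le(P-G)/r-c$ once $X+\eta+I$ and $1/L$ are small enough.

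*Case 2: $|P-G|<1/10$.* Consider a term with $s_k>1$. If $(s_kR+\eta)e^{s_k/4}\le1/10$, it vanishes, since $0.65e^{-0.9}<0.35$. Otherwise $1\lesssim(s_k^2R^2+\eta)e^{s_k/2}$, and the term is $O(s_ke^{-0.65s_k})$. These terms therefore contribute $O(R^2+\eta)$ to $S$.

Let $\sigma=r^{-1}\ln(P/G)$. For $-2\le s_k\le1$, the first indicator can equal 1 only if $s_k\le\sigma+C(|s_k|R+\eta+s_k^2/L)$. This forces
$$s_k\le\bar s:=\sigma+C(|\sigma|R+\eta+\sigma^2/L).$$
Only grid points between 0 and $\bar s$ survive when we subtract $\mathbf 1\{s_k<0\}$ from $\mathbf 1\{s_k\le\bar s\}$. So these terms contribute at most $G\bar s+C(I+\bar s^2R+\eta)$. In total,
$$S\le G\sigma+C(|\sigma|R+\sigma^2/L+R^2+\eta+I).$$
Finally, $rG\sigma=P-G-GJ(P/G)$ and $GJ(P/G)\asymp\sigma^2\asymp(P-G)^2$. Half of this quadratic saving absorbs $C|\sigma|R+C\sigma^2/L$, at a cost of $O(R^2)$. □

## Part III: The Irregularity of an Arbitrary Prior

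For a kernel $\kappa$, write $\Pi\kappa(x)=\int\kappa(\theta-x)\Pi(d\theta)$ and $\hat\kappa(\omega)=\int\kappa(u)e^{i\omega u}du$. Define
$$W=\Pi(w_0+w_1),\qquad M(x)=\sup_ve^{-|v|}W(x+v),\qquad\|Y\|^2=\int\frac{Y(x)^2}{M(x)}dx.$$
The function $\ln W$ is $L$-Lipschitz and $\ln M$ is 1-Lipschitz. Hence
$$\|Y(\cdot+v)\|\le e^{|v|/2}\|Y\|.\tag{1}$$
Next, let
$$F(x)=\int_{\theta\ge x}Le^{-L(\theta-x)}\Pi(d\theta),\qquad V(x)=F(x+1)-F(x-1).$$
Then $\Pi=F-F'/L$ as distributions, and $F(x\pm1)\lesssim W(x)$. We measure the irregularity of the prior by the finite number $A\ge0$ with
$$A^2=\|\Pi(p_L-f_L)\|^2+\|V\|^2.$$

Put $\Lambda(\omega)=\min(\omega^2/L,\,1,\,L^2/\omega^2)$, so that $\Lambda(0)=0$. Call a kernel $\kappa$ of bounded variation *$B$-admissible* if
$$\int e^{|u|}\big(|\kappa|\,du+|d\kappa|/L\big)\le B\qquad\text{and}\qquad|\hat\kappa(\omega)|\le B\Lambda(\omega)\quad\text{for all }\omega\in\pi\mathbb Z.$$
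If $\kappa$ is supported on $|u|\ge1$, its *fold* is the function $v\mapsto\kappa(v+\operatorname{sgn}v)$. At $\omega\in\pi\mathbb Z$, the transforms of $\kappa$ and of its fold differ only by the sign $e^{i\omega}$.

**Lemma A.4** *If $\kappa$ is $B$-admissible, then $\|\Pi\kappa\|\lesssim BA$.*

Proof We first show that
$$|\hat p_L(\omega)-\hat f_L(\omega)|\gtrsim\Lambda(\omega)\qquad(\omega\in\pi\mathbb Z).\tag{2}$$
The product formula for the gamma function gives
$$|\hat f_L(\omega)|^2=\prod_{n\ge0}\Big(1+\frac{\omega^2}{h^2(k^*+n)^2}\Big)^{-1}\le\Big(1+\frac{\omega^2}{4h^2k^{*2}}\Big)^{-k^*}\le(1+c\omega^2/L)^{-4}.$$
The fold of $p_L$ has second moment $O(L^{-2})$, so $|\hat p_L(\omega)|\ge1-C\omega^2/L^2$. This proves (2) for $|\omega|\le cL$ with $c$ small.

For larger $\omega$, rescale the fold by $L$. Up to a normalizing factor of order 1, it becomes
$$\exp\big(-L[Q(\operatorname{sgn}v+v/L)-1]\big)=\ell(v)e^{-Y(v)}.$$
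Here $\ell(v)=e^{-\lambda_\pm|v|}$ for $\pm v>0$, with $\lambda_\pm=|Q'(\pm1)|\asymp1$. The remainder satisfies $Y(0)=Y'(0)=0$ and $0\le Y''\lesssim e^{|v|/L}/L$. Thus $\ell(e^{-Y}-1)$ is continuously differentiable, and both it and its second derivative have absolute integral $O(1/L)$. Its transform at $\zeta$ is therefore $O(L^{-1}(1+\zeta^2)^{-1})$. On the other hand,
$$|\hat\ell(\zeta)|=\frac{\lambda_++\lambda_-}{|\lambda_+-i\zeta|\,|\lambda_-+i\zeta|}\asymp\frac1{1+\zeta^2}.$$
So $|\hat p_L(\omega)|\gtrsim(1+\omega^2/L^2)^{-1}$, while $|\hat f_L(\omega)|\lesssim L^2/\omega^4$. This completes the proof of (2).

Now let $\nu_\kappa=\kappa\,du+d\kappa/L$. For almost every $x$, we have $\Pi\kappa(x)=\int F(x+u)\nu_\kappa(du)$. Let $F_j$ be the 2-periodic extension of the restriction of $F$ to $[2j,2j+2)$. For $x$ in this block, put $T\kappa(x)=\int F_j(x+u)\nu_\kappa(du)$. Telescoping in steps of 2 gives
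$$|F(x+u)-F_j(x+u)|\le\sum_{n\in\mathbb Z:\ |u+n|\le|u|+2}|V(x+u+n)|.$$
By (1) and Minkowski's inequality, $\|\Pi\kappa-T\kappa\|\lesssim B\|V\|$. By Lemma A.1, the same holds for the kernel $p_L-f_L$, with $B=O(1)$.

On each block, $T\kappa$ is obtained by multiplying the Fourier coefficients of $F_j$ by $(1-i\omega/L)\hat\kappa(\omega)$, for $\omega\in\pi\mathbb Z$. The weight $M$ varies by a bounded factor on a block. Parseval's identity and (2) thus give $\|T\kappa\|\lesssim B\|T(p_L-f_L)\|\lesssim BA$. □

**Lemma A.5** *For $t\ge L-2$ and $j=1,2$,*
$$\|\Pi\partial_t^jf_t\|+\|\Pi\partial_t^jp_t\|\lesssim B_tL^{-j}A,\qquad\|W-2\Pi f_L\|\lesssim A.$$
*Moreover, the set $\Omega=\{W<M/6\}$ satisfies $\int_\Omega M\lesssim L^3A^2$.*

Proof We check admissibility. Every kernel below has integral zero, and Lemma A.1 supplies the first condition. It remains to bound the transforms for $|\omega|\ge\pi$.

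The mean of $f_t$ is $u_0+(\psi(k)-\ln k)/h$, where $k=t/I$ and $\psi$ is the digamma function. For $j\le2$, the $j$th derivative of $\psi(k)-\ln k$ is $O(k^{-j-1})$. Hence $L^j\partial_t^jf_t$ has first moment $O(1/L)$ about $u_0$. Its absolute second moment about $u_0$ is $O(B_t/L)$, and its derivative has total variation $O(B_tL^2)$. Taylor's formula and two integrations by parts bound its transform by $CB_t\Lambda$. The same argument applies to $w_0-f_L$.

The fold of $L^j\partial_t^jp_t$ is continuous, because $Q(1)=Q(-1)$. Its absolute first moment is $O(B_t/L)$, and its derivative has total variation $O(B_tL^2)$. Its transform is therefore also $O(B_t\Lambda)$. The same argument applies to $w_1-p_L$, with $\frac12c_0Le^{-c_0L|v|}$ serving as the fold of $w_1$. Lemma A.4 now gives both displayed bounds, since
$$w_0+w_1-2f_L=(w_0-f_L)+(w_1-p_L)+(p_L-f_L).$$

For $|\omega|\ge\pi$, we have $|\hat w_0|+|\hat w_1|\lesssim\min(1,L^2/\omega^2)\le L\Lambda$. So the difference between $w_0+w_1$ and its translate by at most 1 is $CL$-admissible. Lemma A.4, telescoping, and (1) give
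$$\|W(\cdot+v)-W\|\lesssim e^{|v|/2}LA\qquad\text{for all }v.$$
Let $x\in\Omega$, and let $v_0$ attain the supremum defining $M(x)$. For $|v-v_0|\le1/L$, we have $W(x+v)\ge W(x+v_0)/3$, whereas $W(x)<W(x+v_0)/6$. Consequently
$$M(x)^2\lesssim L\int e^{-2|v|}\big(W(x+v)-W(x)\big)^2dv.$$
Divide by $M(x)$ and integrate over $\Omega$. □

## Part IV: The Expected Cost for Arbitrary Priors

**Step 1: The estimate.** Let $U(x)=\int_0^\infty Le^{-Lv}V(x-v)\,dv$. Then $U+U'/L=V$, $|U|\lesssim M$, and $\|U\|\le2\|V\|$. For a small absolute constant $\lambda>0$, put $D=-\lambda U/M$ and $d=D/L$. Since $|M'|\le M$,
$$|D|+|D'|/L\lesssim\lambda(|U|+|V|)/M\lesssim\lambda.\tag{3}$$
We may thus assume $|d|\le1/L$ and $|d'|\le1/2$. The map $z(x)=x+d(x)$ is an increasing bijection, and $dz\asymp dx$. At time $N_k$ we consider the estimate $e^{hx}$, where $z(x)=Z_k$. It is inaccurate exactly when $|\theta-x|>1$.

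Define
$$g_t(x)=\int f_t(\theta-z(x))\,\Pi(d\theta),\qquad q_t(x)=\frac1{\delta_t}\int_{|\theta-x|>1}f_t(\theta-z(x))\,\Pi(d\theta),$$
and let $G=g_L$ and $P=q_L$. By Lemma A.1,
$$g_t+q_t\lesssim B_tW,\qquad|G-\Pi f_L|+|P-\Pi p_L|\lesssim|D|M.\tag{4}$$

**Step 2: The saving.** We claim that
$$\int\Psi(P,G)\,dz\le-cA^2.\tag{5}$$
We have $\int G\,dz=1$. Also, $|\theta-x|>1$ if and only if $\theta-z\notin[-1-d(\theta+1),\,1-d(\theta-1)]$. Now $f_L(1)=f_L(-1)\asymp L\delta$, and $|f_L'|\lesssim L^2\delta$ within $1/L$ of $\pm1$. Taylor's formula gives
$$\int P\,dz=1+\frac{f_L(1)}{L\delta}\int\big(D(\theta-1)-D(\theta+1)\big)\Pi(d\theta)+O\Big(\sum_\pm\int D(\theta\pm1)^2\,\Pi(d\theta)\Big).$$
Substitute $\Pi=F-F'/L$ and integrate by parts. The first integral on the right becomes
$$\int V(D+D'/L)\,dx=-\lambda\|V\|^2+\frac\lambda L\int\frac{VUM'}{M^2}dx\le-\frac\lambda2\|V\|^2.$$
The other two become $\int F(x\mp1)(D^2+2DD'/L)\,dx$, which is $O(\lambda^2\|V\|^2)$ by (3). Finally, (4) gives
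$$\int\frac{(P-G)^2}{P+G}dz\gtrsim\|P-G\|^2\ge\tfrac12\|\Pi(p_L-f_L)\|^2-C\lambda^2\|V\|^2.$$
None of the constants depends on $\lambda$. Fixing $\lambda$ small enough proves (5).

**Step 3: The error.** Define
$$R_0=\sup_{t\ge L-2}e^{1-(t-L)/4}|\partial_tg_t|,\qquad R_1=\sup_{t\ge L-2}e^{1-(t-L)/4}|\partial_tq_t|,$$
and let $X=X(x)$ be as in Lemma A.3. We claim that
$$\int X\,dz\lesssim L^{-1/2}A^2.\tag{6}$$

By Lemma A.1, $|\partial_tg_t-\Pi\partial_tf_t|\lesssim B_t|D|M/L$. Therefore
$$R_0\lesssim\frac{|D|M}L+\big|\Pi\partial_tf_t\big|_{t=L}+\int_{L-2}^\infty e^{-(t-L)/4}\,|\Pi\partial_t^2f_t|\,dt.$$
The same holds for $R_1$, with $p_t$ in place of $f_t$. By Lemma A.5 and (4), the function
$$\Xi=L(R_0+R_1)+|W-2G|+|W-2P|$$
satisfies $\|\Xi\|\lesssim A$.

Next, the Cauchy–Schwarz inequality and Lemma A.1 give $|\partial_t\sqrt{g_t}|\lesssim B_t\sqrt W/L$. Integrating from $L$ to $t$, and using $\partial_tg_t=2\sqrt{g_t}\,\partial_t\sqrt{g_t}$, we obtain
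$$R_0\lesssim\sqrt{WG}/L+W/L^2.$$
Likewise $R_1\lesssim\sqrt{WP}/L+W/L^2$. Hence $X\lesssim W/L^2$ everywhere.

Where $\Xi\le W/2$, both $G$ and $P$ are at least $W/4$, so $X\lesssim\Xi^2/(L^2W)$. It follows that $X\lesssim L^{-2}\min(\Xi,\Xi^2/W)$ everywhere. We use the first bound on $\Omega$ and the second off $\Omega$:
$$L^2\int X\,dz\lesssim\|\Xi\|\Big(\int_\Omega M\Big)^{1/2}+\|\Xi\|^2\lesssim L^{3/2}A^2.$$
This proves (6).

**Step 4: The Bernoulli trials.** Let $G_k(x)$ be the marginal density of $Z_k$ at $z(x)$, and let $H_k(x)$ be the part of it that comes from $|\theta-x|>1$. If $K>k$, the rule has not stopped by time $N_k$, so $H_k>\delta G_k$ at the observed $x$. Exactly $\lceil k^*\rceil$ integers $k\ge0$ have $s_k<0$. Hence
$$I\big(\mathbf EK-\lceil k^*\rceil\big)\le\int S^*dz,\qquad S^*=I\sum_{s_k\ge-2}G_k\big(\mathbf 1\{H_k>\delta G_k\}-\mathbf 1\{s_k<0\}\big).\tag{7}$$

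Recall that $m=y(-z)$. Let $\beta=e^{-cL/m}$ be the factor in Lemma A.2(ii), and put $\gamma=\min(1,L/m)$, so that $1-\beta\gtrsim\gamma$. With $t=kI$, Lemmas A.1 and A.2 give
$$H_k/\delta\le\beta q_te^{-\rho(s_k)},\qquad\text{and}\qquad|G_k-g_t|\lesssim B_tL^{-1/2}\gamma W\quad\text{if }m\ge\sqrt L.\tag{8}$$

Where $m\ge\sqrt L$, apply Lemma A.3 with $P_k=\beta q_t$, with $\beta P$ and $\beta R_1$ in place of $P$ and $R_1$, and with $\eta=CL^{-1/2}\gamma W$. This substitution does not increase $X$. Since $\partial_P\Psi\ge1/2$,
$$S^*\le\Psi(P,G)-c\gamma P+C\big(X+L^{-1/2}\gamma W+IW\big).\tag{9}$$

Where $m<\sqrt L$, we have $\gamma=1$ and $\beta\le e^{-c\sqrt L}$. The inequality $G_k\mathbf 1\{H_k>\delta G_k\}\le H_k/\delta$ then gives
$$S^*\le CL^{-1/2}\gamma W-I\sum_{-2\le s_k<0}G_k.$$
Both $G_k$ and $g_t$ integrate to 1 against $dz$. By (8), replacing $G_k$ by $g_t$ in this sum changes its integral over $\{m<\sqrt L\}$ by $O(L^{-1/2}\int\gamma W\,dz)$. Lemma A.3, with $P=P_k=R_1=\eta=0$, gives
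$$-I\sum_{-2\le s_k<0}g_{kI}\le\Psi(0,G)+C(X+IG),$$
and $\Psi(0,G)\le\Psi(P,G)-P/2$. Thus (9), with adjusted constants, holds after integration over the whole line.

Let $\bar\gamma=\mathbf E\min(1,L\phi)$. Because $1/m=\phi/y(\theta-z)$ for every $\theta$, the ratio of $\gamma$ to $\min(1,L\phi)$ lies between $ce^{-|\theta-x|}$ and $Ce^{|\theta-x|}$. Hence $\int\gamma W\,dz\lesssim\bar\gamma$. Also $f_L(\theta-z)/\delta\gtrsim L$ when $1<|\theta-x|<1+1/L$, so $\int\gamma P\,dz\gtrsim\bar\gamma$. Finally, $\int W\,dz\lesssim1$.

Combining these bounds with (5), (6), (7), and (9), we obtain
$$I\big(\mathbf EK-\lceil k^*\rceil\big)\le-\big(c-CL^{-1/2}\big)\big(A^2+\bar\gamma\big)+CI.$$
For large $L$, the first term is nonpositive. Therefore $\mathbf E[\phi N]=\mathbf EK\le k^*+C$. □

# References

[Dagum and Horvitz, 1993] Dagum, P. and Horvitz, E. (1993). A Bayesian analysis of simulation algorithms for inference in belief networks. *Networks*, 23:499–516.

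[Dagum et al., 2000] Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29:1484–1496.

[Henrion, 1988] Henrion, M. (1988). Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence* **2**, pages 149–163. North-Holland.

[Huber, 2017] Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 50:173–182. See also arXiv:1309.5413.

[Huber, 2022] Huber, M. (2022). Tight relative estimation in the mean of Bernoulli random variables. arXiv:2210.12861.

[Kiefer, 1957] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Annals of Mathematical Statistics*, 28:573–601.

[Mendo and Hernando, 2010] Mendo, L. and Hernando, J. M. (2010). Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling. *Bernoulli*, 16:493–513.

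[Salimov et al., 2019] Salimov, R. F., Volodin, I. N., and Nasibullina, N. F. (2019). Sequential $d$-guaranteed estimate of the normal mean with bounded relative error. *Uchenye Zapiski Kazanskogo Universiteta, Seriya Fiziko-Matematicheskie Nauki*, 161:145–151.

[Shachter and Peot, 1990] Shachter, R. and Peot, M. (1990). Simulation approaches to general probabilistic inference on belief networks. In *Uncertainty in Artificial Intelligence* **5**, pages 221–231. Elsevier.

[Yaacoub et al., 2017] Yaacoub, T., Moustakides, G. V., and Mei, Y. (2017). Optimal stopping for interval estimation in Bernoulli trials. arXiv:1711.06912.

[Zuliani et al., 2013] Zuliani, P., Platzer, A., and Clarke, E. M. (2013). Bayesian statistical model checking with application to Stateflow/Simulink verification. *Formal Methods in System Design*, 43:338–367.
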